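# INVERSE REGRESSION WITH A RESPONSE OF GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

Hsing showed that nearest neighbor inverse regression estimates the effective dimension reduction space at rate $n^{-1/2}$ for every fixed dimension $d$ of the response. This paper determines how fast $d$ may grow in the following setting. The predictor has fixed dimension, a well-conditioned covariance matrix and bounded fourth moments. The response has an unknown law that is log-concave relative to the standard normal. The inverse regression curve is $L$-Lipschitz, and the nonzero eigenvalues of its covariance matrix are at least $\lambda<\min(1,L^2)$. The minimax rate is then $\min\{1,n^{-1/2}+d^{k/2}/n\}$ with $k=\lfloor L^2/\lambda\rfloor$, up to a factor $\log d$ when $L^2/\lambda$ is an integer. Two examples are given for suitable $L$ and $\lambda$. The nearest neighbor estimate can be inconsistent already for $d\sim5\log n/\log\log n$. If the response is only assumed to be a Lipschitz image of a normal vector, every estimate needs a sample size exponential in $d$.

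*Key words and phrases.* Dimension reduction, log-concave distribution, minimax lower bound, nearest neighbors, sliced inverse regression.

**1. Introduction.** Sliced inverse regression, due to Li (1991), avoids smoothing over many predictors by smoothing over the response. This is attractive when the response is a scalar. When it is a long vector, the difficulty seems merely to have been moved. Hsing (1999) found that the rate of convergence is nevertheless unaffected, as long as the dimension of the response is fixed. We ask how far this remains true when that dimension grows with the sample size.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^d$. Write $\Sigma=\operatorname{var}X$ and
$$\tilde X=\Sigma^{-1/2}(X-EX),\qquad \nu(y)=E(\tilde X\mid Y=y),\qquad \Lambda=\operatorname{var}\nu(Y).$$
We make the usual assumptions.

(SIRa) $X$ and $Y$ are conditionally independent given the projection of $X$ on a $K$-dimensional space $\mathcal E$, the effective dimension reduction (e.d.r.) space.

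(SIRb) The conditional mean of $X$ given this projection is an affine function of it.

(SIRc) The column space of $\Lambda$, which is then contained in $\tilde{\mathcal E}=\Sigma^{1/2}\mathcal E$, equals $\tilde{\mathcal E}$.

Let $Y_{i*}$ be the nearest neighbor of $Y_i$, and let $\hat X_i$ be $X_i$ standardized by the sample mean and covariance. Hsing's estimate of $\tilde{\mathcal E}$ is spanned by the $K$ leading eigenvectors of
$$\Lambda_n=\frac1{2n}\sum_{i=1}^n(\hat X_i\hat X_{i*}'+\hat X_{i*}\hat X_i').\tag{1}$$
He proved root-$n$ consistency for each fixed $d$, assuming $4+\varepsilon$ moments and a continuity condition on $\nu$. The smoothing bias may be large, but it stays inside $\tilde{\mathcal E}$.

Later methods for multivariate responses include those of Li, Wen and Zhu (2008) and Ying and Yu (2022); see Dong, Soale and Power (2022) for a review. The minimax theory of Lin, Li, Huang and Liu (2021) and Huang, Tian and Lin (2023) treats many predictors and a scalar response.

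Here $p$ is fixed, $\nu$ is $L$-Lipschitz, the nonzero eigenvalues of $\Lambda$ are at least $\lambda$, and the unknown law of $Y$ is log-concave relative to the standard normal. Suppose that $k<L^2/\lambda<k+1$ for a positive integer $k$. Under a moment bound on $X$, we show that the root-$n$ rate is uniformly attainable if and only if $d=O(n^{1/k})$. Uniform consistency is possible if and only if $d=o(n^{2/k})$. Thus $L$ and $\lambda$, which for fixed $d$ affect only a constant, determine the exponent. By contrast, $\Lambda$ itself cannot be estimated consistently, uniformly over the class, once $d$ grows like a power of $n$. The results are stated in Section 2 and proved in Sections 3–6.

The closest statistical results concern a signal that lies in a specified space of dimension $D$. There $\sqrt D$ observations mark the threshold for detection [Ingster, Tsybakov and Verzelen (2010), Kong and Valiant (2018)] and for the use of many instruments [Mikusheva and Sun (2022)]. It is also known that kernel methods pick up one polynomial degree after another as $n$ passes successive powers of $d$ [Ghorbani, Mei, Misiakiewicz and Montanari (2021), Yan and Zhang (2023)]. If $Y$ is known to be standard normal, our upper bound follows from these ideas and the Hermite expansion. The new points are that the same bound holds for every law in the class without knowledge of that law, and that Lipschitz curves match it at each step of the staircase.

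The upper bound rests on a connection with the heat equation. Klartag and Putterman (2023) proved that a certain Rayleigh quotient decreases when normal noise is added to a log-concave vector. We combine their identities with the eigenvalue comparison of Milman (2018) to show that the rescaled quotient cannot stay between two integers. Arguments of this kind are familiar for frequency functions in unique continuation; see Poon (1996) and Naber and Valtorta (2017).

**2. Main results.** Fix integers $1\le K<p$ and numbers $B>p(p+2)$, $L>0$ and $0<\lambda<\min(1,L^2)$. Positive constants $c,C$ may depend on these, but not on $n$, $d$ or the underlying law. Euclidean norms of vectors and matrices are written $|\cdot|$, and $y^{(j)}$ is the $j$th coordinate of $y$.

Say that a law is in $\mathrm{LC}(v)$ if it has a density $\exp\{-|y|^2/(2v)-V(y)\}$, where $V$ is convex and may take the value $+\infty$. Let $\mathcal P_d$ be the set of laws of $(X,Y)$ that satisfy (SIRa)–(SIRc) and the following conditions.

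(A1) $B^{-1}I\le\Sigma\le BI$ and $E|\tilde X|^4\le B$.

(A2) $\nu$ is $L$-Lipschitz, and the $K$th largest eigenvalue of $\Lambda$ is at least $\lambda$.

(A3) The law $G$ of $Y$ is in $\mathrm{LC}(1)$.

Condition (A3) covers every nonsingular normal law with covariance at most $I$, and its restriction to any convex set of positive measure. Other values of $v$ are handled by rescaling $Y$.

For two $K$-dimensional spaces, let $\Delta$ be twice the sine of their largest principal angle. This is the distance used by Hsing (1999). Define
$$R(n,d)=\inf_{\hat{\mathcal E}}\ \sup_{\mathcal P_d}\ E\Delta(\hat{\mathcal E},\mathcal E).$$

THEOREM 1. *Let $k=\lfloor L^2/\lambda\rfloor$. Put $l_d=\log(ed)$ if $L^2/\lambda$ is an integer, and $l_d=1$ otherwise. For all $n\ge1$ and $d\ge K$,*
$$c\min\Big\{1,\frac1{\sqrt n}+\frac{d^{k/2}}{n\,l_d}\Big\}\le R(n,d)\le C\min\Big\{1,\frac1{\sqrt n}+\frac{d^{k/2}}{n}\Big\}.$$
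*The upper bound is attained by an estimate that requires only $K$ and $k$. The lower bound holds even if $Y$ is known to be standard normal.*

The upper bound is proved in Section 3 and the lower bound in Section 5. For the upper bound we need to know that a Lipschitz function cannot hide from polynomials of degree $k$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(G)$, and set
$$w(x,y)=(1+x'y/\sqrt d)^k,\qquad Tg(y)=\int w(x,y)g(x)\,dG(x).$$
The operator $T$ is nonnegative definite, and its range consists of polynomials of degree at most $k$.

THEOREM 2. *Let $k\ge1$ be an integer and $0<\kappa<k+1$. Suppose that $G\in\mathrm{LC}(1)$ and $|EY|\le d^{1/4}$. If $\|f\|=1$ and $\operatorname{Lip}(f)^2\le\kappa$, then every Borel function $g$ of polynomial growth satisfies*
$$\|f-g\|^2+d^{k/2}\langle g,Tg\rangle\ge c_0,$$
*where $c_0>0$ depends only on $k$ and $\kappa$.*

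The proof is in Section 4. The next result, proved in Section 5, sharpens the contrast between estimating $\mathcal E$ and estimating $\Lambda$.

THEOREM 3. *For each $a>0$ there is $c_a>0$ such that, for all large $n$ and all $d\ge n^a$, every estimate $\hat t$ has $\sup_{\mathcal P_d}E|\hat t-\operatorname{tr}\Lambda|\ge c_a$.*

The nearest neighbor matrix (1) breaks down far below the limits set by Theorem 1.

THEOREM 4. *Let $K=1$, $L=2$, and let $\lambda$ be a sufficiently small absolute constant. Suppose that $d=d_n$ satisfies $n^{1/d}\to\infty$ and $n^{4/d}/d\to0$. For large $n$ there are laws in $\mathcal P_d$, with $X$ and $Y$ each standard normal, under which the leading eigenvector of $\Lambda_n$ becomes orthogonal to $\mathcal E$ in probability.*

The growth conditions hold if $d\sim a\log n/\log\log n$ with $a>4$.

Finally we ask whether (A3) can be replaced by concentration of measure. By Caffarelli (2000), every law in $\mathrm{LC}(1)$ is the image of $\mathrm{Normal}(0,I_d)$ under a 1-Lipschitz map. Let $\mathcal Q_d$ be defined like $\mathcal P_d$, with only this property required of $G$.

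THEOREM 5. *Let $K=1$ and $\kappa>1$. There are $\lambda\in(0,1)$ and $c>0$ such that, with $L^2=\kappa\lambda$, the minimax risk over $\mathcal Q_d$ is at least $1/3$ for all large $d$ and all $n\le e^{cd}$.*

For $1<\kappa<2$ the required sample size therefore jumps from $\sqrt d$ to at least $e^{cd}$. The cause is ignorance of $G$. If the Lipschitz map were known, one could draw a normal preimage of each $Y_i$ from its conditional law and apply Theorem 1. Theorems 4 and 5 are proved in Section 6. We leave open the logarithmic gap at integer ratios in Theorem 1, and adaptation to an unknown $k$.

**3. An estimate that attains the rate.** We use two known facts. First, under a law in $\mathrm{LC}(v)$, locally Lipschitz functions $u$ satisfy
$$\begin{gathered}\operatorname{var}u\le vE|\nabla u|^2,\qquad Ee^{t(u-Eu)}\le e^{vt^2\operatorname{Lip}(u)^2/2},\\ E(u^2\log u^2)\le2vE|\nabla u|^2\quad\text{if }Eu^2=1.\end{gathered}\tag{2}$$
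See Bakry, Gentil and Ledoux (2014). Second, under any log-concave law, polynomials $P$ of degree at most $k$ satisfy
$$EP^4\le C_k(EP^2)^2,\tag{3}$$
with $C_k$ independent of the dimension [Bourgain (1991), Carbery and Wright (2001)].

LEMMA 6. *If $G\in\mathrm{LC}(1)$ and $|EY|\le d^{1/4}$, then $(E|Y_1'Y_2|^r)^{1/r}\le Cr\sqrt d$ for all $r\ge1$, with $C$ absolute.*

PROOF. With $\mu=EY$, write $Y_1'Y_2=|\mu|^2+\mu'(Y_1-\mu)+Y_1'(Y_2-\mu)$. By (2), the three terms have $L^r$ norms at most $\sqrt d$, $C\sqrt r\,d^{1/4}$ and $C\sqrt r\,(E|Y_1|^r)^{1/r}$. Also by (2), $(E|Y_1|^r)^{1/r}\le C(\sqrt d+\sqrt r)$. □

To define the estimate, form three groups of $m=\lfloor n/3\rfloor$ observations and put $M=\max(d^{k/2},m^{1/2})$.

1. Subtract the sample means of the first group from all other $X_i$ and $Y_i$.

2. Number the second group $1,\dots,m$. Starting from $h_0=0$, compute
$$h_i(y)=h_{i-1}(y)+M^{-1}\{X_i-h_{i-1}(Y_i)\}\,w(Y_i,y).$$

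3. In the third group, regress $X$ on a constant and $h_m(Y)$ by least squares. Let $\hat{\mathcal S}$ be spanned by the $K$ leading eigenvectors of the sample covariance matrix of the fitted values. Put $\hat{\mathcal E}=\hat\Sigma^{-1}\hat{\mathcal S}$, where $\hat\Sigma$ is the sample covariance matrix of $X$ in this group.

If this is undefined, take any $K$-dimensional space. Step 2 is the recursion of Widrow and Hoff (1960), and step 3 is the method of principal fitted components [Cook (2007)]. The function $h_m$ need not be close to $\nu$. A small correlation with $\nu$ will be enough.

PROOF OF THE UPPER BOUND IN THEOREM 1. We show that $E\Delta(\hat{\mathcal E},\mathcal E)\le CM/m$. Since $\Delta\le2$, we may assume that $m$ is large and $M\le m$. Put $\eta=1/M$ and $\sigma=m/M^2\le1$.

*Centering.* Step 2 is linear in the $X_i$, and step 3 uses only the span of the components of $h_m$. In step 2 we may therefore replace the centered $X_i$ by $\tilde X_i+b$, where $-b$ is the average of $\tilde X$ over the first group.

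Let $\varepsilon\in(0,1)$ be a small constant. By Chebyshev's inequality, except with probability
$$\frac{\sqrt d}m+\frac p{\varepsilon m\sigma}\le\frac{CM}m,$$
the shifted response has $|EY|\le d^{1/4}$, and $|b|^2\le\varepsilon\sigma$. Condition on such a first group, and let $G$ and $\nu$ refer to the shifted response. Lemma 6 gives $Ew(Y_1,Y_2)^4\le C$. Hence $T\le CI$, and $0\le\eta T\le I$ for large $m$.

*The signal.* Let $S=I-(I-\eta T)^m$. For $0\le x\le1$,
$$mx(1-x)^{2m}\le x\sum_{i=0}^{m-1}(1-x)^{2i}\le1-(1-x)^m.\tag{4}$$
For nonzero $v\in\tilde{\mathcal E}$, apply Theorem 2 with $\kappa=L^2/\lambda$, $f=v'\nu/\|v'\nu\|$ and $g=f-Sf$. We have $\|f-g\|^2\le\langle f,Sf\rangle$, and (4) gives $m\eta\langle g,Tg\rangle\le\langle f,Sf\rangle$. Thus $c_0\le(1+1/\sigma)\langle f,Sf\rangle$, and so
$$\omega(v):=\langle v'\nu,Sv'\nu\rangle\ge c\sigma|v|^2,\qquad v\in\tilde{\mathcal E}.\tag{5}$$
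Choose a basis $v_1,\dots,v_K$ of $\tilde{\mathcal E}$ that is orthonormal for the quadratic form $\omega$. Then $|v_j|^2\le C/\sigma$.

*The noise.* Let $r_i=\tilde X_i+b-h_{i-1}(Y_i)$, and let $E_i$ denote expectation given the observations before the $i$th. The functions
$$\zeta_i=r_iw(Y_i,\cdot)-T(\nu+b-h_{i-1})$$
are martingale differences, where operators act componentwise. Solving the recursion gives
$$h_m=S(\nu+b)+\Xi,\qquad \Xi=\eta\sum_{i=1}^m(I-\eta T)^{m-i}\zeta_i.\tag{6}$$

By (A1) and (3), $(E_i|r_i|^4)^{1/2}\le C(1+\|h_{i-1}\|^2)$. By the Cauchy–Schwarz inequality, the same bound holds for $E_i\|\zeta_i\|^2$. The analogue of (6) at time $i$ then yields
$$E\|h_i\|^2\le C+C\eta^2\sum_{j<i}(1+E\|h_j\|^2).$$
Since $m\eta^2=\sigma\le1$, Gronwall's inequality gives $E\|h_i\|^2\le C$ for $i\le m$. It follows that $E\|\Xi\|^2\le C\sigma$. By (6), the variable $Q=\sum_j\|v_j'h_m\|^2$ has $EQ\le C$.

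Fix $j,l\le K$ and put $\phi_i=(I-\eta T)^{m-i}v_j'\nu$. Apply the Cauchy–Schwarz inequality, then (3) to the polynomial $T\phi_i$, and finally $T^2\le CT$ and (4):
$$\begin{aligned}E\langle v_j'\nu,v_l'\Xi\rangle^2&\le\eta^2|v_l|^2\sum_iE\{|r_i|^2(T\phi_i)(Y_i)^2\}\\&\le\frac{C\eta^2}{\sigma}\sum_i\langle\phi_i,T\phi_i\rangle\le\frac{C\eta}\sigma=\frac{CM}m.\end{aligned}$$
Moreover, $|\langle v_j'\nu,Sv_l'b\rangle|\le|v_l'b|\le C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$.

Take $\varepsilon$ small. Except with probability $CM/m$, the matrix with entries $\langle v_j'\nu,v_l'h_m\rangle$ is then within $1/2$ of the identity in operator norm. On this event, since $E\nu(Y)=0$,
$$\operatorname{cov}\{v'\nu(Y),v'h_m(Y)\}\ge\omega(v)/2,\qquad\|v'h_m\|^2\le Q\omega(v),\qquad v\in\tilde{\mathcal E}.\tag{7}$$

*The last step.* Condition also on a second group for which (7) holds. Let $e(y)$ be a vector whose components form an $L^2(G)$-orthonormal basis for the span of the centered components of $h_m$. Put $\Gamma=\operatorname{cov}\{X,e(Y)\}$. The columns of $\Gamma$ lie in $\Sigma\mathcal E$, because $\nu(Y)\in\tilde{\mathcal E}$. By (5), (7) and (A1), its $K$th singular value is at least $c(\sigma/Q)^{1/2}$.

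Let $\hat\Gamma$ and $\hat V$ be the sample versions of $\Gamma$ and $\operatorname{var}e(Y)=I$. By (A1) and (3),
$$E|\hat\Gamma-\Gamma|^2+E|\hat V-I|^2+E|\hat\Sigma-\Sigma|^2\le C/m.$$
So, except with probability $C/m$, we have $|\hat V-I|\le1/2$ and $|\hat\Sigma-\Sigma|\le1/(2B)$.

The space $\hat{\mathcal S}$ is the leading left singular space of $\hat\Gamma\hat V^{-1/2}$, while $\Gamma\hat V^{-1/2}$ has rank $K$ and column space $\Sigma\mathcal E$. If $\hat\pi$ projects on $\hat{\mathcal S}$, best rank-$K$ approximation gives
$$|(I-\hat\pi)\Gamma\hat V^{-1/2}|\le2|(\hat\Gamma-\Gamma)\hat V^{-1/2}|.$$
Therefore
$$\Delta(\hat{\mathcal E},\mathcal E)\le C(Q/\sigma)^{1/2}|\hat\Gamma-\Gamma|+C|\hat\Sigma-\Sigma|.$$
The expectation of the right side is at most $C(m\sigma)^{-1/2}=CM/m$. The discarded events contribute at most $CM/m$ as well. □

**4. The correlation inequality.** This section proves Theorem 2. Constants depend only on $k$ and $\kappa$.

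For $s>0$ let $W_s=Y+\sqrt sZ$, where $Z$ is an independent standard normal vector. Denote its law by $G_s$ and its density by $e^{-\psi_s}$. For $g$ of polynomial growth, put
$$u_s(x)=E\{g(Y)\mid W_s=x\},\qquad a_s(x)=E(Y\mid W_s=x).$$
Differentiation gives $\nabla\psi_s=(x-a_s)/s$ and
$$\nabla u_s=s^{-1}\operatorname{cov}\{Y,g(Y)\mid W_s=x\},\qquad\nabla a_s=s^{-1}\operatorname{var}(Y\mid W_s=x).$$
The conditional law of $Y$ is in $\mathrm{LC}(s/(1+s))$. Hence, by (2),
$$0\le\nabla a_s\le\frac I{1+s},\qquad\frac I{1+s}\le\nabla^2\psi_s\le\frac Is,\qquad|\nabla u_s|^2\le\frac{\operatorname{var}\{g(Y)\mid W_s=x\}}{s(1+s)}.\tag{8}$$

In particular $a_s$ grows at most linearly, so all conditional moments of $Y$ grow at most polynomially in $x$. The same then holds for all derivatives of $u_s$ and $\psi_s$ in $(s,x)$, while $e^{-\psi_s}$ has Gaussian decay. These bounds are locally uniform in $s>0$. They justify the differentiations and integrations by parts below.

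Define
$$H(s)=\int u_s^2\,dG_s,\qquad D(s)=\int|\nabla u_s|^2\,dG_s,\qquad N(s)=\frac{(1+s)D(s)}{H(s)}.$$
If $\|g\|>0$ then $H>0$, since convolution with a normal density is injective.

Let $\mathcal L_su=\operatorname{tr}\nabla^2u-\nabla\psi_s'\nabla u$. We need the following comparison theorem of Milman (2018). For a smooth positive density $e^{-\psi}$ with $\nabla^2\psi\ge I/v$, the associated operator $-\mathcal L$ has discrete spectrum, and each ordered eigenvalue is at least the corresponding one for $\mathrm{Normal}(0,vI)$. If $\nabla^2\psi\le I/v$, the eigenvalue inequalities are reversed. The normal eigenvalues are $j/v$, $j=0,1,\dots$, with multiplicities independent of $v$. Thus (8) implies
$$\operatorname{spec}\{-(1+s)\mathcal L_s\}\subset\bigcup_{j\ge0}[\,j,\ j+j/s\,].\tag{9}$$

LEMMA 7. *Suppose that $\|g\|>0$. Then $N$ is nonincreasing and $d\log H/ds=-N/(1+s)$. If $N(1)\le k+1-\delta$ for some $\delta>0$, then*
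$$H(s)\ge e^{-(k+1)/\delta}H(1)(1+s)^{-k},\qquad s\ge1.$$

PROOF. We first derive the identities of Klartag and Putterman (2023). Both $e^{-\psi_s}$ and $u_se^{-\psi_s}$ solve the heat equation. Hence $\partial_su_s=\mathcal A_su_s$, where $\mathcal A_su=\frac12\operatorname{tr}\nabla^2u-\nabla\psi_s'\nabla u$. For $F_s=u_s^2$ and $F_s=|\nabla u_s|^2$, integration by parts gives
$$\frac d{ds}\int F_s\,dG_s=\int(\partial_s-\mathcal A_s)F_s\,dG_s.$$
The two integrands on the right are $-|\nabla u_s|^2$ and $-|\nabla^2u_s|^2-2\nabla u_s'\nabla^2\psi_s\nabla u_s$. The integrated Bochner formula states that
$$\int(\mathcal L_su_s)^2dG_s=\int\big(|\nabla^2u_s|^2+\nabla u_s'\nabla^2\psi_s\nabla u_s\big)\,dG_s.$$
Together with (8), this gives
$$\frac{dH}{ds}=-D,\qquad\frac{dD}{ds}\le-\int(\mathcal L_su_s)^2dG_s-\frac D{1+s}.$$

Let $\xi$ be distributed according to the spectral measure of $-(1+s)\mathcal L_s$ at the unit vector $u_s/\sqrt{H(s)}$. Then $E\xi=N$, and the last display becomes
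$$(1+s)\frac{dN}{ds}\le-E\xi^2+N^2=-\operatorname{var}\xi.$$
This proves the first two assertions.

Now let $s\ge1$, so that $N\le k+1-\delta$. If $N>k+k/s$, then (9) gives $E\{(\xi-k-k/s)(\xi-k-1)\}\ge0$. Equivalently, $\operatorname{var}\xi\ge(N-k-k/s)(k+1-N)$. In every case, therefore, $\operatorname{var}\xi\ge\delta(N-k-k/s)_+$. Integration yields
$$\int_1^\infty\Big(N-k-\frac ks\Big)_+\frac{ds}{1+s}\le\frac{N(1)}\delta\le\frac{k+1}\delta.$$
Since $\int_1^\infty\{s(1+s)\}^{-1}ds=\log2$, we obtain
$$\log\frac{H(1)}{H(s)}\le k\log\frac{1+s}2+k\log2+\frac{k+1}\delta.\qquad\square$$

PROOF OF THEOREM 2. Fix $\kappa<\kappa_1<\kappa_2<k+1$. It suffices to find $\varepsilon>0$ such that $\|f-g\|\le\varepsilon$ implies $\langle g,Tg\rangle\ge cd^{-k/2}$. Subscripts on $H,D,N$ will indicate the function used.

By (2) and (8), $D_f(s)\le\kappa$ and $1-\kappa s\le H_f(s)\le1$. Letting $s\downarrow0$ and using Lemma 7, we get $N_f\le\kappa$ and $H_f(1)\ge2^{-\kappa}$. Also $H_{g-f}(1)\le\varepsilon^2$, and $2D_{g-f}(1)\le\varepsilon^2$ by (8). For small $\varepsilon$, the triangle inequality gives $N_g(1)\le\kappa_1$ and $H_g(1)\ge2^{-\kappa-1}$. By Lemma 7,
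$$N_g(s)\le\kappa_1,\qquad H_g(s)\ge c(1+s)^{-k},\qquad s\ge1.\tag{10}$$

Take $s=A\sqrt d$, where $A\ge1$ is a large constant. We compare $G_s$ with $\gamma=\mathrm{Normal}(0,sI)$. The ratio $\ell=dG_s/d\gamma$ satisfies $\nabla\log\ell=a_s/s$. By Lemma 6,
$$\int(\sqrt\ell-1)^4d\gamma\le\int(\ell-1)^2d\gamma=Ee^{Y_1'Y_2/s}-1\le C/A.\tag{11}$$

Put $u=u_s/\sqrt{H_g(s)}$ and $\bar a=\int|a_s|\,dG_s$. By (8), $G_s\in\mathrm{LC}(1+s)$ and $a_s$ is $(1+s)^{-1}$-Lipschitz. Hence (2) gives
$$\bar a^2\le|EY|^2+\frac d{1+s}\le2\sqrt d,\qquad\int e^{(|a_s|-\bar a)^2/4}dG_s\le\sqrt2.$$
Also $\int u^2\log u^2\,dG_s\le2\kappa_1$, by (2) and (10). The entropy inequality
$$\int u^2\Psi\,dG_s\le\int u^2\log u^2\,dG_s+\log\int e^\Psi dG_s,$$
with $\Psi=(|a_s|-\bar a)^2/4$, now shows that $\int u^2|a_s|^2dG_s\le C\sqrt d$.

The function $\varphi=u\sqrt\ell$ has norm one in $L^2(\gamma)$, and $\nabla\varphi=\sqrt\ell\{\nabla u+ua_s/(2s)\}$. So, for large $A$,
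$$s\int|\nabla\varphi|^2d\gamma\le(\sqrt{\kappa_1}+CA^{-1/2})^2\le\kappa_2.$$
Let $P$ be the projection of $\varphi$ in $L^2(\gamma)$ on the polynomials of degree at most $k$. The Hermite expansion gives $\int P^2d\gamma\ge c_1:=1-\kappa_2/(k+1)$. By Hölder's inequality, (3) and (11),
$$\int uP\,dG_s=\int\varphi P\sqrt\ell\,d\gamma\ge c_1-CA^{-1/4}\ge c_1/2\tag{12}$$
once $A$ is large enough. Fix such an $A$.

Write $P(x)=\sum_{|\alpha|\le k}b_\alpha\mathrm{He}_\alpha(x/\sqrt s)/\sqrt{\alpha!}$ in multi-index notation, so that $\sum b_\alpha^2\le1$. Recall that $E\,\mathrm{He}_\alpha(y+Z)=y^\alpha$. By (12) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\frac{c_1^2}4H_g(s)&\le[E\{g(Y)P(W_s)\}]^2\le\sum_{|\alpha|\le k}\frac{[E\{g(Y)Y^\alpha\}]^2}{s^{|\alpha|}\alpha!}\\&=\sum_{j=0}^k\frac{E\{g(Y_1)g(Y_2)(Y_1'Y_2)^j\}}{s^jj!}.\end{aligned}$$
Each term of the last sum is nonnegative and $s\ge\sqrt d$, so the sum is at most $\langle g,Tg\rangle$. Now apply (10). □

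**5. Lower bounds.** We use a form of the method of two fuzzy hypotheses [Tsybakov (2009)]. Total variation distance is written TV.

LEMMA 8. *For $j=0,1$, let $\mathcal C_j$ be a set of laws, $P_j$ a random law, and $\bar P_j=EP_j^{\otimes n}$. Suppose that, with probability at least $1-\varepsilon$, $P_j$ is within total variation distance $\varepsilon/n$ of a member of $\mathcal C_j$. Then every test between $\mathcal C_0$ and $\mathcal C_1$ based on $n$ observations has maximal error probability at least $\{1-\mathrm{TV}(\bar P_0,\bar P_1)-4\varepsilon\}/2$.*

PROOF. The error probability under $\bar P_j$ exceeds the maximal one by at most $2\varepsilon$. The two error probabilities under the mixtures sum to at least $1-\mathrm{TV}(\bar P_0,\bar P_1)$. □

If all laws in $\mathcal C_j$ have e.d.r. space $\mathcal E_j$, the minimax risk is at least $\Delta(\mathcal E_0,\mathcal E_1)/2$ times this bound. For a positive definite matrix $A$, put
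$$\Theta(A)=\operatorname{tr}(A+A^{-1}-2I)\le|A-I|^2/\lambda_{\min}(A).\tag{13}$$
The Kullback–Leibler divergence of $\mathrm{Normal}(0,A)$ from $\mathrm{Normal}(0,I)$ is at most $\Theta(A)/2$.

The difficult curves come from random polynomials. For $x\in\mathbb R^q$ let
$$F_j(x)=\sum_{i_1,\dots,i_j}J_{i_1\dots i_j}x^{(i_1)}\cdots x^{(i_j)},$$
with all coefficients independent standard normal. Fix $k\ge1$ and $\alpha\in[0,1]$, with $\alpha=0$ if $k=1$. Set
$$F=\sqrt{1-\alpha}\,F_k+\sqrt\alpha\,F_{k-1},\qquad f(y)=F(y/|y|).$$
Then $f$ is a Gaussian process with covariance $\varrho=(1-\alpha)\rho^k+\alpha\rho^{k-1}$, where $\rho$ is the cosine of the angle between its two arguments. For independent standard normal arguments, $E\rho^{2j}\le(2j-1)!!\,q^{-j}$. Hence
$$E\varrho^2\le\min\{q^{-1},\ Cq^{-k}(1+\alpha^2q)\}.\tag{14}$$
Put $\varepsilon_q=q^{-1/2}\log q$.

LEMMA 9. *Let $Z$ be standard normal in $\mathbb R^q$. With probability tending to one as $q\to\infty$, uniformly in $\alpha$, the polynomial $F$ admits a function $\tilde f$ with the following properties, where probabilities and moments refer to $Z$ alone.*

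(i) $\operatorname{Lip}(\tilde f)^2\le k-\alpha+C\varepsilon_q$.

(ii) $P\{\tilde f(Z)\ne f(Z)\}\le e^{-c\log^2q}$.

(iii) $|\operatorname{var}\tilde f(Z)-1|\le\varepsilon_q$, *and the first four moments of $\tilde f(Z)$ are within $q^{-1/5}$ of the standard normal ones.*

PROOF. A net argument bounds the multilinear forms defined by the coefficients of $F_k$ and $F_{k-1}$ by $C\sqrt q$ on unit vectors, with probability tending to one. On this event, $\nabla^2F$ has operator norm at most $C\sqrt q$ throughout the unit ball.

Put $t=\log q$. Let $\Omega$ be the set of $y$ such that
$$|y|\ge\sqrt q-t,\qquad|F(y/|y|)|\le t,\qquad|\nabla F(y/|y|)|\le\sqrt{(k-\alpha)q}+t.$$
For a unit vector $x$, the gradient $\nabla F(x)$ is centered normal with covariance $(k-\alpha)I+bxx'$, where $0\le b\le k^2$. Gaussian concentration gives $P(Z\notin\Omega)\le Ce^{-ct^2}$, jointly over $F$ and $Z$.

Take $y_1,y_2\in\Omega$, and let $r$ be the distance between $y_1/|y_1|$ and $y_2/|y_2|$. Then $r\le|y_1-y_2|/(\sqrt q-t)$. If $r\le2t/\sqrt q$, Taylor's formula gives
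$$|f(y_1)-f(y_2)|\le\{\sqrt{(k-\alpha)q}+Ct\}\,r.$$
If $r>2t/\sqrt q$, the same bound holds because the left side is at most $2t$ and $k-\alpha\ge1$. So the restriction of $f$ to $\Omega$ satisfies (i). Extend it to $\mathbb R^q$ with the same Lipschitz constant and truncate at $\pm t$. This defines $\tilde f$, and (ii) follows from Markov's inequality.

Let $m_j$ be the $j$th moment of $f(Z)$ given $F$. Its mean is the $j$th standard normal moment. By (14), $\operatorname{var}m_j\le CE|\varrho|\le Cq^{-1/2}$ for $j\le4$, and $\operatorname{var}m_2=2E\varrho^2\le2/q$. In particular, $m_2-m_1^2=1+O_P(q^{-1/2})$. Replacing $f$ by $\tilde f$ changes $m_j$ by at most the integral of $|f|^j+t^j$ off $\Omega$, which is $o_P(q^{-1})$. This proves (iii). □

PROOF OF THE LOWER BOUND IN THEOREM 1. Let $Y$ be standard normal, and let $Y^\circ$ consist of its last $q=d-K$ coordinates. With independent standard normal errors $\epsilon_j$, put
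$$X^{(j)}=\sqrt\lambda\,Y^{(j)}+\sqrt{1-\lambda}\,\epsilon_j\quad(j\le K),\qquad X^{(j)}=\epsilon_j\quad(j>K).\tag{15}$$
This law is in $\mathcal P_d$. Rotating $X$ through an angle $\theta$ in the plane of coordinates $1$ and $p$ preserves $\mathcal P_d$ and moves the e.d.r. space by $2|\sin\theta|$. The divergence between the rotated and unrotated normal models is at most $C\theta^2$ per observation. Taking $\theta=cn^{-1/2}$ gives $R(n,d)\ge cn^{-1/2}$. This suffices if $d$ is bounded or $n>d^k$, so assume that $d$ is large and $n\le d^k$.

Put $\tau=\lambda/(1-\varepsilon_q)$ and replace the first coordinate in (15) by
$$X^{(1)}=\sqrt\tau\,f(Y^\circ)+\sqrt{1-\tau}\,\epsilon_1.\tag{16}$$
Consider first this model with $\tilde f$ in place of $f$. The last $p-K$ coordinates of $X$ are independent of everything else, so (SIRa) and (SIRb) hold. Lemma 9(iii) gives (SIRc), (A1) and the eigenvalue bound in (A2).

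The components of $\nu$ depend on disjoint sets of coordinates. The first has squared Lipschitz constant at most $\lambda(k-\alpha+C_1\varepsilon_q)$, with $C_1$ independent of $\alpha$. Take $\alpha=0$ if $L^2/\lambda>k$. If $L^2/\lambda=k$, then $k\ge2$, and we take $\alpha=C_1\varepsilon_q$. In both cases the model is in $\mathcal P_d$ for large $d$. By Lemma 9(ii), Lemma 8 applies to (16) and its rotation, with $\varepsilon\to0$.

Let $\bar P_\theta$ be the law of the sample under (16), rotated by $\theta$ and averaged over $F$. Condition on the responses. Under $\bar P_0$, the vectors $(X_i^{(1)})_{i\le n}$ and $(X_i^{(p)})_{i\le n}$ are independent centered normal, with covariances
$$A=(1-\tau)I+\tau\big(\varrho(Y_i^\circ,Y_j^\circ)\big)_{i,j\le n}\quad\text{and}\quad I.$$
The other coordinates are independent of these and are not rotated. Rotation preserves the determinant, so the conditional divergence of $\bar P_\theta$ from $\bar P_0$ equals $\frac12\Theta(A)\sin^2\theta$.

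The matrix $A$ has unit diagonal, and $A\ge(1-\tau)I$. By (13) and (14), the unconditional divergence is at most $C\theta^2n^2l_d^2d^{-k}$. Take $\theta=c\min\{1,d^{k/2}/(nl_d)\}$. Pinsker's inequality and Lemma 8 give $R(n,d)\ge c\theta$. □

PROOF OF THEOREM 3. Choose an integer $r>2/a$ and $\delta>0$ such that $\lambda+\delta<1$ and $\lambda+r\delta<L^2$. Let $f$ be the process above with degree $r$ and $\alpha=0$. Compare (15) with the model whose first coordinate is
$$X^{(1)}=\sqrt\lambda\,Y^{(1)}+\sqrt\delta\,f(Y^\circ)+\sqrt{1-\lambda-\delta}\,\epsilon_1.$$
With $\tilde f$ in place of $f$, Lemma 9 shows that for large $d$ this model is in $\mathcal P_d$ and has $\operatorname{tr}\Lambda\ge K\lambda+\delta/2$. Model (15) has $\operatorname{tr}\Lambda=K\lambda$.

Average over $F$ and condition on the responses. The two laws of $(X_i^{(1)})_{i\le n}$ are then normal with the same mean. Their covariances differ only off the diagonal, by $\delta\varrho(Y_i^\circ,Y_j^\circ)$. By (13) and (14), the divergence is at most $Cn^2q^{-r}\to0$. Since $n\le d^{1/a}$, Lemmas 8 and 9 complete the proof. □

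**6. Two examples.** Both examples use the same device. Let $|f|\le1$ and $Ef(Y)=0$, with $f(Y)$ not identically zero. Let $\beta$ be a unit vector and $\phi$ the standard normal density on $\mathbb R^p$. Given $Y=y$, draw $X$ from the density
$$\phi(x)\{1+f(y)\operatorname{sgn}(\beta'x)\}.\tag{17}$$
Then $X$ is standard normal and $\nu=(2/\pi)^{1/2}f\beta$. Conditions (SIRa)–(SIRc) hold with $\mathcal E=\operatorname{span}\beta$.

The first example exploits the tendency of nearest neighbors to lie toward the center of a normal sample. This effect is discussed by Radovanović, Nanopoulos and Ivanović (2010). Chen (2026) quantifies it when $d$ is proportional to $\log n$.

PROOF OF THEOREM 4. Let $\chi$ denote truncation to $[-1,1]$. Use (17) with $Y$ standard normal and
$$f(y)=\chi(y^{(1)})\,\chi(|y|-\sqrt d+1).$$
This function is 2-Lipschitz and has mean zero. The assumptions imply $d\to\infty$, so $(Y^{(1)},|Y|-\sqrt d)$ converges in law to a pair of independent centered normal variables with variances $1$ and $1/2$. Hence both $Ef(Y)^2$ and $E\{f(Y)\chi(Y^{(1)})\}$ have positive limits. In particular, the law is in $\mathcal P_d$ for small $\lambda$ and large $d$.

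We claim that, in probability,
$$Y_{1*}^{(1)}-Y_1^{(1)}\to0,\qquad|Y_{1*}|-\sqrt d\to-\infty.\tag{18}$$
Let $r=|Y_{1*}-Y_1|$. A ball of radius $t\le\sqrt d$, whose center has norm at most $2\sqrt d$, has probability between $(ct/\sqrt d)^d$ and $(Ct/\sqrt d)^d$. So, with probability tending to one, $r$ lies between two constant multiples of $\sqrt d\,n^{-1/d}$. Thus $r^2/d\to0$ and $r^2/\sqrt d\to\infty$ in probability. Rotation invariance gives the first part of (18).

Given $Y_1=y$ and $r$, the variable $W=y'(y-Y_{1*})/(r|y|)$ has density proportional to $(1-t^2)^{(d-3)/2}e^{r|y|t}$ on $(-1,1)$. The mode $t_0$ solves $t_0/(1-t_0^2)=r|y|/(d-3)$. The negative log density has second derivative at least $d-3$, so $E(W-t_0)^2\le1/(d-3)$. Since $|Y_1|^2=d+O_P(\sqrt d)$,
$$|Y_{1*}|^2-|Y_1|^2=r^2-2r|Y_1|W=-\{1+o_P(1)\}r^2.$$
This gives the second part of (18).

It follows that $f(Y_{1*})+\chi(Y_1^{(1)})\to0$ in $L^1$. The conditional mean of $n^{-1}\sum X_iX_{i*}'$ given the responses is therefore
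$$\frac2{\pi n}\sum_if(Y_i)f(Y_{i*})\,\beta\beta'=-c_2\beta\beta'+o_P(1),\qquad c_2>0.$$

Given the responses, the summands $X_iX_{i*}'$ have bounded second moments, and two of them are independent unless they share an index. So the expected conditional variance of each entry of the average is at most $C\{n^{-1}+P(1*=2*)\}$. This tends to zero by the first part of (18), since $Y_1^{(1)}-Y_2^{(1)}$ has a fixed continuous law.

Sample standardization changes the average by $o_P(1)$, because $n^{-1}\sum X_{i*}=O_P(1)$. Thus $\Lambda_n\to-c_2\beta\beta'$ in probability. As $p\ge2$, its leading eigenvector becomes orthogonal to $\beta$. □

In the second example, the informative coordinate of the response points in a direction that varies unpredictably with the other coordinates.

PROOF OF THEOREM 5. Let $q=\lfloor d/2\rfloor$. Let $V:\mathbb R^q\to\mathbb R^q$ have independent centered Gaussian components with covariance $\exp(-|z_1-z_2|^2/2)$, and put $u=V/\sqrt q$. For $\varepsilon\in(0,1)$, let $\Omega$ be the set of $z$ such that $1-\varepsilon\le|u(z)|\le1+\varepsilon$ and $\nabla u$ has operator norm at most $C_0$ on the unit ball about $z$.

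The Gaussian process $x_1'\nabla V(z)x_2$, indexed by $x_1,x_2,z$ in the unit ball, has variance at most one. Its canonical metric is bounded by an absolute multiple of the Euclidean metric. The Sudakov–Fernique inequality bounds its expected supremum by $C\sqrt q$. By Gaussian concentration and stationarity, there is an absolute $C_0\ge4$ such that
$$P(z\notin\Omega)\le Ce^{-c_\varepsilon q}\quad\text{for every }z.\tag{19}$$

The map $u$ is $C_0$-Lipschitz on $\Omega$: use the derivative bound at distances up to one, and $|u|\le2$ at larger distances. Let $\pi$ be projection on the ball of radius $1+\varepsilon$. Kirszbraun's theorem, followed by $\pi$, extends $u$ from $\Omega$ to a $C_0$-Lipschitz map $\tilde u$ with $|\tilde u|\le1+\varepsilon$.

Let $Z$ be standard normal in $\mathbb R^q$. Let $\xi$ be an independent standard normal variable, with values beyond $\pm R$ replaced by $\pm R$. Put $a=(1+\varepsilon+2C_0R\varepsilon)^{-1}$ and
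$$U=\tilde u(\varepsilon Z),\qquad Y=a(Z,\xi U),\tag{20}$$
adding a zero coordinate if $d$ is odd. For fixed $V$, this $Y$ is a 1-Lipschitz function of a standard normal vector of dimension $q+1\le d$.

The function $f_0(y_1,y_2)=a^{-1}y_2'\tilde u(\varepsilon y_1/a)$ is $a^{-2}$-Lipschitz on $\{|y_2|\le2aR\}$, a set containing the support of $Y$. We have $f_0(Y)=\xi|U|^2$, which has mean zero and is bounded by $4R$. Extend $f_0$ from the support of $Y$, keeping both bounds. By (19), with probability tending to one over $V$,
$$\operatorname{var}f_0(Y)\ge v_0:=(1-\varepsilon)^5E\xi^2.$$
Choose $R$ large and then $\varepsilon$ small, so that $a^{-4}\le\kappa v_0$. Use (17) with $f=f_0/(4R)$. The resulting law is in $\mathcal Q_d$ with $\lambda=2v_0/\{\pi(4R)^2\}$, where $\pi$ now denotes the number, and $L^2=\kappa\lambda$.

Each observation is generated from $(Z,U)$ by a fixed rule: draw $\xi$, form $Y$ by (20), and draw $X$ from (17) with $f=\xi|U|^2/(4R)$. Let $n\le e^{cd}$ with $c$ small. By (19) and Markov's inequality, in Lemma 8 we may replace $U$ by the projection of $u(\varepsilon Z)$ on the ball of radius $1+\varepsilon$.

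Given $Z_1,\dots,Z_n$, each of the $q$ components of $(V(\varepsilon Z_i))_{i\le n}$ is normal with covariance $A_{ij}=\exp(-\varepsilon^2|Z_i-Z_j|^2/2)$. By (13) and Pinsker's inequality, this array is within total variation distance $2\sqrt q\,|A-I|$ of an array of independent standard normal variables. The bound is trivial if $|A-I|>1/2$. Its mean is at most
$$2\sqrt q\,n(1+4\varepsilon^2)^{-q/4},$$
which tends to zero when $c$ is small.

Up to a vanishing error in total variation, the $U_i$ are therefore independent, symmetric and independent of the $Z_i$. In that model, changing $(\xi_i,U_i)$ to $(-\xi_i,-U_i)$ preserves the law, leaves $Y_i$ unchanged and reverses the sign of $f$. So the $X_i$ are standard normal and independent of the responses, whatever $\beta$ is. Lemma 8, applied to two orthogonal choices of $\beta$, bounds the minimax risk below by $1/2-o(1)$. □
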